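# Optimal model degree and evaluation complexity for derivative-free optimization of infinitely smooth functions at high polynomial accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many exact function values are needed to find a point with gradient norm at most $\epsilon$, for a nonconvex function on $\mathbb R^n$ whose initial optimality gap and whose derivatives of all orders $k\ge2$ are bounded by one. Let $\epsilon=n^{-\gamma}$, where $\gamma$ is fixed and exceeds an absolute constant that we do not compute. We prove that, as $n\to\infty$, the optimal number of evaluations is
$$n^{o(1)}\,\min_{p\ge1}\ n^{(p+1)/2}\,\epsilon^{-(p+1)/p}.$$
The lower bound holds for all randomized algorithms. It is attained by a deterministic hybrid interpolation method whose degree $p$ satisfies $p(p-1)/2\le\gamma\le p(p+1)/2$. Consequently, even for these entire functions, the exponent of $1/\epsilon$ can approach one only if the exponent of $n$ grows without bound.

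**AMS Subject Classification:** 90C56, 90C60, 65K05, 65D05.

**Keywords:** Derivative-free optimization, polynomial interpolation, model degree, worst-case complexity, lower bounds.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is smooth, possibly nonconvex, and accessible only through its values. We seek a point with $\|\nabla f(x)\|\le\epsilon$ and count function evaluations. Model-based methods replace $f$ by an interpolating polynomial [8], so they must choose its degree.

Custódio, Garmanjani, and Raydan [9] state worst-case complexity (WCC) bounds of $O(n^2\epsilon^{-2})$ for fully-linear models and $O(n^{19/4}\epsilon^{-3/2})$ for fully-quadratic ones. They conclude by comparing the two, and find that the higher degree wins when $\epsilon<n^{-11/2}$. Their comparison raises two questions. Is the exchange of a better power of $\epsilon$ for a worse power of $n$ inherent in problem (1)? And if $f$ is so smooth that every degree may be used, which degree is best?

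Several upper bounds have since been improved. For Lipschitz Hessians, reusing a Hessian approximation gives $O(n^2+n^{3/2}\epsilon^{-3/2})$ evaluations [10]. Acceleration [3], combined with finite differences, lowers the power of $n$ in the second term to $4/3$, up to logarithms. For a Lipschitz $p$-th derivative, the rate $\epsilon^{-(p+1)/p}$ of [4] is attained with $O(n^{1/p}\epsilon^{-(p+1)/p})$ calls to an oracle of order $p-1$ [11]. A multi-rate method of order $p-2$ appears in [13], and lazily corrected interpolation models appear in [18].

Lower bounds that do not track the dimension are given in [6] and, for first-order methods under higher-order smoothness, in [16, 17]. A factor $n$ is necessary for exact values under a Lipschitz gradient, in a range of dimensions and accuracies [15]. A factor $n^{1/3}$ is necessary for gradients under a Lipschitz Hessian whose norm is unrestricted [14]. To our knowledge, no published result shows that the power of $n$ must grow as the rate in $\epsilon$ improves.

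We answer both questions for $\epsilon=n^{-\gamma}$, with $\gamma$ fixed and above an absolute constant, up to factors $n^{o(1)}$. The upper bound is a short application of the lazy and multi-rate ideas of [10, 11, 13, 18]. The main contribution is the lower bound. Its difficulty is that the hard functions must be entire, so they have no flat regions in which to hide information. They must also force steps far shorter than the unit scale on which they are allowed to oscillate.

The proof borrows several ideas. The search problem is a recursive form of the cheat sheets of [2], and its encoding is inspired by Forrelation [1]. We use the lifting theorem of [7]. Sequential gating goes back to [6], and a hierarchy of registers is used in [14]. Simulating a circuit by graded penalties follows [12].

Section 2 states the main result. Section 3 analyzes the hybrid interpolation method, Section 4 proves the lower bound, and Section 5 contains final remarks.

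Vector norms are Euclidean, and $B(x;r)$ is a closed ball. Multilinear forms carry the operator norm. For a symmetric form, this equals the supremum over unit vectors on the diagonal. The coordinatewise product is written $\odot$.

## 2 Evaluation Complexity and Model Degree

**Definition 2.1** *Let $\mathcal F_n$ be the set of $f\in C^\infty(\mathbb R^n)$ such that*
$$f(0)-\inf f\le1,\qquad \|D^kf(x)\|\le1\quad\text{for all }x\in\mathbb R^n,\ k\ge2.$$
*Let $N(n,\epsilon)$ be the least $q$ for which some adaptive randomized algorithm, using at most $q$ exact values, returns for every $f\in\mathcal F_n$ a point with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$.*

Algorithms are assumed measurable and are otherwise unrestricted. The returned point need not have been evaluated. Define
$$\vartheta(\gamma)=\min_{p\in\{1,2,\dots\}}\Big\{\frac{p+1}2+\gamma\,\frac{p+1}p\Big\}.$$
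The minimum is attained at $p$ precisely when
$$p(p-1)/2\le\gamma\le p(p+1)/2.\tag{2}$$

**Theorem 2.1** *There is an absolute constant $\gamma_0$ such that, for every fixed $\gamma\ge\gamma_0$,*
$$N(n,n^{-\gamma})=n^{\vartheta(\gamma)+o(1)}\qquad(n\to\infty).$$
*Algorithm 1 below, which is deterministic, attains this exponent when its degree satisfies (2).*

For $p$ as in (2), we have $0\le\vartheta(\gamma)-(\gamma+\frac12+\sqrt{2\gamma})\le\frac1{2p}$. Thus, in the regime of the theorem, the optimal degree is about $\sqrt{2\log(1/\epsilon)/\log n}$. Up to a factor $n^{1/(2p)+o(1)}$, the optimal cost is
$$\sqrt n\ \epsilon^{-1}\exp\sqrt{2\log n\,\log(1/\epsilon)}.$$

**Corollary 2.1** *Let $0<c_2\le(2\gamma_0)^{-1/2}$. If $N(n,\epsilon)=O(n^{c_1}\epsilon^{-1-c_2})$ uniformly in $n$ and $\epsilon\in(0,1)$, then $c_1\ge\frac12+\frac1{2c_2}$.*

**Proof** Take $\gamma=1/(2c_2^2)$ in the inequality $c_1+\gamma(1+c_2)\ge\vartheta(\gamma)\ge\gamma+\frac12+\sqrt{2\gamma}$. $\square$

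## 3 Hybrid Interpolation Models

Only one derivative bound is used in this section.

**Assumption 3.1** *The function $f$ is of class $C^{p+1}$, with $\|D^{p+1}f\|\le L$ and $f(x_0)-\inf f\le\Delta$.*

Let $\mathcal I_j[g;x,\delta]$ be the polynomial of degree at most $j$ that interpolates $g$ at the $\binom{n+j}j$ points $x+\delta\alpha$, where $\alpha\in\mathbb N_0^n$ and $\sum_i\alpha_i\le j$. Subtracting a Taylor polynomial and rescaling gives a constant $\kappa=\kappa(n,p)\ge1$ such that, for $1\le i\le j\le p$,
$$\|D^i(g-\mathcal I_j[g;x,\delta])(x)\|\le\kappa\,\delta^{j+1-i}\sup_{B(x;p\delta)}\|D^{j+1}g\|.\tag{3}$$

**Algorithm 1**

Set $r=\frac12n^{-(p-1)/2}(\epsilon/(4L))^{1/p}$, $\delta=r/(\kappa p)$, $M_{-1}=0$, and $k=0$.

**Step 1:** Let $j$ be the largest integer in $\{1,\dots,p\}$ such that $n^{j-1}$ divides $k$. Set $M_k=M_{k-1}+\mathcal I_j[f-M_{k-1};x_k,\delta]$.

**Step 2:** Let $x_{k+1}$ minimize $M_k(x)+\frac\epsilon2\|x-x_k\|$ over $B(x_k;r)$.

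**Step 3:** If $\|x_{k+1}-x_k\|<r$, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

The model thus receives a linear correction at every iteration, a quadratic one every $n$ iterations, and so on.

**Lemma 3.1** *Under Assumption 3.1, $\|\nabla f-\nabla M_k\|\le\epsilon/4$ on $B(x_k;r)$.*

**Proof** Put $U_{p+1}=L$ and $U_i=2n^{i-1}rU_{i+1}$, so that $U_1=\epsilon/4$. Let $k_i$ be the largest multiple of $n^{i-1}$ not exceeding $k$. Set $B_{i,k}=B(x_{k_i};n^{i-1}r)$ and $B_{p+1,k}=\mathbb R^n$. Steps have length at most $r$, so $B_{i,k}\subseteq B_{i+1,k}$.

We show that $\|D^i(f-M_k)\|\le U_i$ on $B_{i,k}$, by induction on $k$ and downward induction on $i$. The case $i=p+1$ is the assumption. If $j<i\le p$, then neither $D^iM_k$ nor the ball changed at iteration $k$.

If $i\le j$, then $k_i=k$. Since $D^{j+1}M_{k-1}=D^{j+1}M_k$, inequality (3) gives
$$\|D^i(f-M_k)(x_k)\|\le r^{j+1-i}U_{j+1}\le rU_{i+1}.$$
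Moving within $B_{i,k}$ adds at most $n^{i-1}rU_{i+1}$, which completes the induction. $\square$

**Theorem 3.1** *Under Assumption 3.1, Algorithm 1 returns a point with $\|\nabla f\|\le\epsilon$ after*
$$O\big(n^p+n^{(p+1)/2}L^{1/p}\Delta\,\epsilon^{-(p+1)/p}\big)$$
*evaluations, with a constant depending only on $p$.*

**Proof** An interior minimizer in Step 2 has $\|\nabla M_k(x_{k+1})\|\le\epsilon/2$, so the output is correct by Lemma 3.1. A boundary minimizer decreases $M_k$ by at least $\epsilon r/2$, and hence $f$ by at least $\epsilon r/4$. There are therefore $K\le4\Delta/(\epsilon r)$ boundary steps. The number of evaluations is at most $\sum_{j=1}^p\binom{n+j}j(1+K/n^{j-1})=O(n^p+nK)$. $\square$

## 4 A Matching Lower Bound

Fix an integer $p\ge3$. Let $s$ and $l_0$ be integers with $(p-1)s\le l_0\le ps$, and define
$$m=2^s,\qquad R=2^{l_0},\qquad 2^d=R^{p+1}m^{-p(p-1)/2},\qquad\Lambda=2^{\sqrt d}.\tag{4}$$
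Asymptotic statements refer to $s\to\infty$. Then $d=\Theta(s)$ and $2^d\ge R^{1+p/2}$. The number $\Lambda$ is $m^{o(1)}$, but it exceeds every fixed power of $d$.

A quantity is *negligible* if it is smaller than every fixed power of $1/m$. Constants may depend on $p$, with one exception: **the exponent in $R^{O(1)}$ is always absolute.**

**Theorem 4.1** *There is an absolute constant $p_0$ such that, for fixed $p\ge p_0$, one can choose $n_0\le m^{1+o(1)}$ and $\epsilon_0\ge m^{-o(1)}R\,2^{-d}$ with*
$$N(n_0,\epsilon_0)\ge m^{1-o(1)}2^d.$$

The proof starts from a discrete problem that needs about $m2^d$ bits of communication. We encode its solution in the stationary points of a smooth function. We then replace that function by a polynomial of low degree, and finally by a member of $\mathcal F_{n_0}$.

### 4.1 A Discrete Search Problem

Levels $0\le l<l_0$ are called *fine*, and for them we set $(k_l,m_l)=(l,m)$. Levels $l_0\le l\le d$ are called *coarse*, and for them we set $(k_l,m_l)=(l+s,1)$.

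Consider a complete binary tree of depth $d$. A node of level $l$ is a string of signs $v=(v_l,\dots,v_{d-1})$, and its children are $v^\pm=(\pm1,v)$. The root is the empty string, and we put $v_d=1$.

Split $\{1,\dots,K\}$ into consecutive segments $I_0,\dots,I_{d+1}$, with $|I_l|=k_l$ for $l\le d$ and $|I_{d+1}|=1$. Thus $K=O(d^2)$. Let $\pi_l$ be the map that resets to $1$ all coordinates in $I_0,\dots,I_{l-1}$.

An *instance* assigns a label $\sigma_v\in\{\pm1\}^K$ to every leaf. A node of level $l\ge1$ has label
$$\sigma_v=\pi_l(\sigma_{v^-}\odot\sigma_{v^+}).$$
The *key* of a node of level $l$ is the restriction $\sigma_v[I_l]$. Each node has a table with entries $\theta_l(\kappa,v)\in\{\pm1\}^K$, indexed by $\kappa\in\{\pm1\}^{k_l}$.

- The entry at the key is $\sigma_v$. We call it the *true entry*.
- Any other entry equals $-\kappa$ on $I_l$ and $1$ elsewhere.

A leaf has only its true entry. We call $a=(\kappa,v)$ an *address*. The *target* is the last coordinate of the root label.

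**Lemma 4.1** *Let the leaf labels be independent and uniform. An algorithm that reads at most $q_1$ fine entries and $q_2$ coarse entries finds the target with probability at most $\frac12+2^{1-d}(q_1+q_2/m)$.*

**Proof** We may assume that the algorithm is deterministic. Declare a node *open* once its true entry has been read, or half of its entries have been read, or both its children are open. A node that first becomes open in one of the first two ways is *directly opened*. The transcript determines which nodes are open.

Suppose that a node $v$ of level $l\ge1$ is not open. Then a path of unopened nodes joins it to a leaf. Multiply the segment $I_l$ of that leaf's label by any sign pattern. Below $v$, this changes only unread true entries. Above $v$, it changes nothing. In the table of $v$, it changes only the entries at the old and new keys.

Hence, given the transcript, the key of $v$ is uniform among the unread indices. The next read of its table hits the true entry with probability at most $2^{1-k_l}$. This bound is trivial for leaves. The same argument with $I_{d+1}$ shows that the target is uniform as long as the root is not open.

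Let $Y$ be the sum of $2^l$ over the directly opened nodes. A read of level $l$ contributes at most $2^{l+1-k_l}$ to $\mathbb EY$ through a hit. Charge the same amount to it for the exhaustion of half a table. This gives $\mathbb EY\le4(q_1+q_2/m)$. An open root requires $Y\ge2^d$, so Markov's inequality proves the claim. $\square$

Next we make each fine bit expensive to read, while keeping it decodable under small Euclidean errors. Put $m_*=\lfloor m/(9d^2)\rfloor$.

**Lemma 4.2** *There are a matrix $G\in\mathbb R^{m\times m}$ with $\|G\|\le3d$ and, for each $\varsigma=\pm1$, a distribution of pairs $(\zeta,\zeta')\in\{\pm1\}^{2m}$ with the following properties.*

1. *With probability at least $1-e^{-m/64}$, we have $\varsigma\Sigma\ge1/4$, where*
$$\Sigma(\zeta,\zeta')=\frac1m\sum_i\zeta_i'\cos(G\zeta)_i.$$
2. *On any set of at most $m_*$ coordinates, every outcome has probability within a factor $1\pm e^{-d^2/60}$ of uniform.*

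**Proof** Let $\zeta$ be uniform. Given $\zeta$, let the $\zeta'_i$ be independent signs with means $\varsigma\cos(G\zeta)_i$. Choose $G$ with independent $\mathcal N(0,d^2/m)$ entries, so that $\|G\|\le3d$ with probability $1-o(1)$.

For fixed $\zeta$ and random $G$, the terms of $\varsigma\Sigma$ are independent, with means at least $1/2$. Hoeffding's inequality bounds the failure probability by $e^{-m/32}$. By Markov's inequality, property 1 holds for all but an $o(1)$ fraction of matrices $G$.

Let $\tau\in\{0,\pm1\}^m$ have $k$ nonzero entries, with $1\le k\le m_*$. The coordinates of $G^\top\tau$ are independent. Each has modulus in $[\frac13,3]\cdot d\sqrt{k/m}$ with probability above $0.7$. There are only $e^{o(m)}$ such vectors $\tau$. So we may fix $G$ such that, for every $\tau$, at least $m/2$ coordinates lie in that range.

The range is contained in $[0,1]$, where $\cos t\le e^{-t^2/2}$. Therefore, for any set $J$ of at most $m_*$ indices,
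$$\big|\mathbb E[e^{\mathrm i\langle G^\top\tau,\zeta\rangle}\mid\zeta_J]\big|=\prod_{j\notin J}|\cos(G^\top\tau)_j|\le e^{-d^2k/54}.$$
A product of $k$ distinct factors $\cos(G\zeta)_i$ is an average of such exponentials.

For an outcome $(\zeta_J,\zeta'_I)$, the ratio in property 2 is $\mathbb E[\prod_{i\in I}(1+\varsigma\zeta_i'\cos(G\zeta)_i)\mid\zeta_J]$. Expanding the product shows that it differs from one by at most $(1+e^{-d^2/54})^m-1\le e^{-d^2/60}$. $\square$

An *encoded instance* keeps the bits of the coarse tables, and replaces each bit $\varsigma$ of a fine table by a pair with $\varsigma\Sigma\ge1/4$. It has $2^{O(d)}$ bits.

We use the following case of [7, Theorem 1.2]. Let a search problem on $N_1$ bits have randomized query complexity $q$ at error $0.38$. Replace each bit by the inner product modulo two of two $b$-bit strings, one held by Alice and one by Bob, with $b=\lceil C\log N_1\rceil$ for a suitable constant $C$. Then, for large $N_1$, the public-coin communication complexity at error $0.35$ is $\Omega((q-O(1))b)$. Promise problems are included, by allowing every answer outside the promise.

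**Lemma 4.3** *Share the bits of an encoded instance in this way, with $b=O(d)$. Finding the target with error $0.35$ requires $\Omega(m2^d/d^2)$ bits of communication.*

**Proof** Consider an algorithm that makes $q$ bit queries to an encoded instance and has error $0.38$. Draw a uniform instance and encode it using Lemma 4.2. The promise holds with probability $1-o(1)$.

We simulate the algorithm as follows. Answer the first $m_*$ distinct queries within each pair by fair coins. If there is one more, read the underlying table entry and draw the rest of the pair from its conditional distribution. By property 2, this changes the probability of each execution by a factor $1+o(1)$.

The simulation reads at most $q/m_*$ fine entries and $q$ coarse entries, and it succeeds with probability at least $0.6$. Lemma 4.1 gives $q\ge m_*2^d/40$. The lifting theorem completes the proof. $\square$

**The stored data.** Let $\mathsf a$ and $\mathsf b$ be the strings of Alice and Bob. Draw public uniform masks $\mathsf a'$ and $\mathsf b'$ of the same lengths. Store the four strings $\mathsf a'$, $\mathsf a\oplus\mathsf a'$, $\mathsf b'$, $\mathsf b\oplus\mathsf b'$ as signs. Call the result $\xi$. Every coordinate of $\xi$ is known to at least one party.

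The part of $\xi$ that represents $\theta_l(a)$ is a vector $\xi_l(a)\in\{\pm1\}^{J_lm_l}$, with $J_l=O(d^3)$. At a fine level, it consists of $J_l$ rows of length $m$, each taken from one of the four strings. For a fixed row, the signs are independent and uniform over all positions and addresses.

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. We define a decoder $\mathrm{Dec}_l:[-3,3]^{J_lm_l}\to[-1,1]^K$ in three stages.

1. With $\bar y=(1-y)/2$, evaluate each inner product as $\cos\big(\pi\sum_{k=1}^b(\bar y_{1k}+\bar y_{2k})(\bar y_{3k}+\bar y_{4k})\big)$. The first subscript indicates one of the four strings.
2. At a fine level, apply $\Sigma$ to each resulting pair.
3. Apply $t\mapsto2S(4t+\frac12)-1$ to each of the $K$ results.

Different inner products use disjoint coordinates, and $\|\nabla\Sigma\|\le(1+3d)/\sqrt m$ on $[-1,1]^{2m}$. Hence
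$$\|D\,\mathrm{Dec}_l\|\le\frac{\mathrm{poly}(d)}{\sqrt{m_l}},\qquad \mathrm{Dec}_l(y)=\theta_l(a)\ \text{ if }\ \|y-\xi_l(a)\|\le\frac{\sqrt{m_l}}{\mathrm{poly}(d)}.\tag{5}$$

### 4.2 A Function Without Spurious Stationary Points

A *head* is a pair $r=(l,c)$, with $c=\pm1$ for $l<d$ and $c=1$ for $l=d$. The node $v$ uses the head $(l,v_l)$. Each head has a *register* $x_r\in\mathbb R^K$ and a *probe* $y_r\in\mathbb R^{J_lm_l}$. Each level $l\ge1$ has a *clock* $t_l\in\mathbb R$.

Let $u$ collect these variables, with all coordinates in $[-3,3]$. A *move of level $l$* is a direction $\dot u$ that takes one register, clock, or probe of level $l$ straight to a point with coordinates in $[-1,1]$, and changes nothing else. Its size $|\dot u|$ is $\|\dot u\|/\sqrt{m_l}$ for a probe and $\|\dot u\|$ otherwise.

Put $A=16K$, $E_l=(2l+1)2^lA$, $\chi(Z)=S(2-8Z)$, and $\psi(Z)=S(2-16Z)$. Note that $\psi>0$ implies $\chi=1$. For a node $v$ with head $r$, let
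$$Z_v=\|x_r-\sigma_v\|^2,\qquad Z_v'=(t_l-v_l)^2.$$
Set $V_v=E_0-Z_v$ at a leaf. At level $l\ge1$, set
$$\begin{aligned}V_v={}&\chi(Z_v)(E_l-2^lZ_v)+(1-\chi(Z_v))\Big\{2^l(A-Z'_v)\\&+\psi(Z'_v)\Big[V_{v^-}+\psi(Z_{v^-})\big(V_{v^+}+\psi(Z_{v^+})\,2^l(A-Z_v)\big)\Big]\Big\}.\end{aligned}\tag{6}$$
Write $V=V_{\rm root}$. The braces reward four tasks in order: setting the clock, finding the label of each child, and writing the label of $v$. Once that label is approximately in place, the first term takes over and the lower registers are free for reuse.

**Lemma 4.4** *If $Z_{\rm root}>1/16$, then some move of a register or clock, of some level $l$, satisfies $DV[\dot u]\ge2^l/(32d)$.*

**Proof** By induction, $0\le V_v\le E_l$, and the expression in braces is at most $E_l-2^lZ_v$. Regard $V$ as a function of independent variables $Z_v,Z_v'$. It is then nonincreasing in each of them.

Call an internal node *active* if $(1-\chi(Z_v))\,\partial V/\partial V_v>0$. An active node other than the root has an active parent. Two siblings cannot both be active, since $\psi(Z_{v^-})>0$ forces $\chi(Z_{v^-})=1$. So each level has at most one active node.

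A nonzero derivative in $Z'_v$ requires $v$ to be active. A nonzero derivative in $Z_v$ requires $v$ to be the root or to have an active parent. Thus, among the variables $Z_v,Z_v'$ attached to one register or clock, at most one has a nonzero derivative.

Walk down from the root, maintaining $Z_v>1/16$, and apply the first rule that fits.

1. If $v$ is a leaf or $\chi(Z_v)\ge1/d$, stop and select $Z_v$.
2. If $Z_v'>1/16$, stop and select $Z_v'$.
3. If both children have $Z\le1/16$, stop and select $Z_v$.
4. Otherwise pass to $v^-$ if $Z_{v^-}>1/16$, and to $v^+$ if not.

Along the walk, $\partial V/\partial V_v\ge(1-1/d)^d\ge1/4$. By (6) and monotonicity, the selected variable $Z$ satisfies $-\partial V/\partial Z\ge2^l/(4d)$. The move towards $\sigma_v$, or towards $v_l$ for a clock, changes $Z$ at rate $-2Z\le-1/8$. $\square$

The function $V$ depends nonlinearly on the data. We now use the probes to make the dependence affine.

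The *current address* of the head $r=(l,c)$ is
$$\alpha_r=(x_r[I_l],\,c,\,t_{l+1},\dots,t_{d-1}),$$
with $c$ omitted when $l=d$. Put
$$\Omega(\alpha)=\prod_iS(16\alpha_i^2-1),\qquad\omega_a(\alpha)=\prod_iS(4a_i\alpha_i),\qquad\xi_l(\alpha)=\sum_a\omega_a(\alpha)\xi_l(a).$$
At most one term of the last sum is nonzero, so $\|\xi_l(\alpha)\|^2$ does not depend on the data. If $\Omega(\alpha)>0$, then $\xi_l(\alpha)=\xi_l(\operatorname{sign}\alpha)$. If all $|\alpha_i|\ge1/2$, then $\Omega(\alpha)=1$.

Given *readings* $o_r\in[-1,1]^K$, define $W(x,t,o)$ by running the recursion (6) over heads instead of nodes, with these replacements:

- The children of $(l,c)$ are the heads $(l-1,\pm1)$, and $Z_v'$ becomes $(t_l-c)^2$.
- Each $Z_v$ becomes $\hat Z_r=\|x_r\|^2-2\langle x_r,o_r\rangle+K$.
- In the last factor $A-Z_v$ of (6), the reading $o_r$ is replaced by $\pi_l(o_{l-1,-}\odot o_{l-1,+})$.

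The function $W$ contains no data. We claim that
$$W(x,t,o^*)=V(x,t)\qquad\text{for }o_r^*=\Omega(\alpha_r)\,\theta_l(\operatorname{sign}\alpha_r).\tag{7}$$

To see this, call a node $v$ of level $l$ *addressed* if $|t_i-v_i|\le1/2$ for $l<i<d$. An addressed leaf has $o_r^*=\sigma_v$. For an addressed internal node, $Z_v<1/4$ also gives $o_r^*=\sigma_v$.

The inequality $\hat Z_r<1/4$ gives the same conclusion. Indeed, it forces $|x_{r,i}|>1/2$ and $x_{r,i}o^*_{r,i}>0$ for all $i$. Only the true entry agrees with its index on $I_l$.

Thus $\chi$ and $\psi$ take the same values at $Z_v$ and $\hat Z_r$, and the reading is correct whenever either is positive. Finally, if $v$ is addressed and $\psi(Z_v')>0$, then its children are addressed. Induction on the level shows that the two recursions agree at every addressed node, which proves (7).

We also need the expanded form of $W$. In evident notation, passing through a level $i<d$ multiplies all lower terms by
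$$(1-\chi_{i,-})\psi'_{i,-}+\psi_{i,-}(1-\chi_{i,+})\psi'_{i,+}\in[0,1].$$
The root contributes the factor $(1-\chi_d)\psi_d'$. Grouping terms by the lowest level they involve gives $W=\sum_lW_l$. Each $W_l/2^l$ is a product of at most $d$ such factors and an expression of fixed form in the levels $l$ and $l+1$. In particular, $W_l$ involves only levels $\ge l$, and
$$|W_l|\le\mathrm{poly}(d)2^l,\qquad\|\nabla_{o_r}W\|\le\mathrm{poly}(d)2^l\quad\text{for }r=(l,c).\tag{8}$$

Now set $o_r=\Omega(\alpha_r)\mathrm{Dec}_l(y_r)$ and $e_r=\|y_r-\xi_l(\alpha_r)\|/\sqrt{m_l}$, and define
$$\Phi(u)=-W(x,t,o)+\frac\Lambda2\sum_{r=(l,c)}2^le_r^2.\tag{9}$$
The data enter (9) only through the terms $-\Lambda2^lm_l^{-1}\langle y_r,\xi_l(\alpha_r)\rangle$, which are linear in $\xi$.

**Lemma 4.5** *Suppose that all coordinates of $u$ lie in $[-2,2]$ and that every move of every level $l$ satisfies*
$$D\Phi(u)[\dot u]\ge-2^l|\dot u|/\Lambda-\Lambda^{-3}.\tag{10}$$
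*Then the sign of the last coordinate of the root register is the target.*

**Proof** Move $y_r$ towards $\xi_l(\alpha_r)$. By (5), (8), and (10),
$$\Lambda e_r^2\le\mathrm{poly}(d)\,e_r+\Lambda^{-3}.$$
Hence $e_r\le\mathrm{poly}(d)/\Lambda$. If $\Omega(\alpha_r)>0$, then (5) shows that the decoder is correct and constant near $y_r$. If $\Omega(\alpha_r)=0$, then also $\nabla\Omega(\alpha_r)=0$.

In both cases, $o_r$ and $o_r^*$ have the same value and the same gradient at $u$. In particular, the move does not affect $W$ to first order. Repeating the test gives $\Lambda e_r^2\le e_r/\Lambda+\Lambda^{-3}$, so $e_r\le2\Lambda^{-2}$.

By (7), the first term of (9) has gradient $-\nabla V$ at $u$. A move of a register or clock of level $l$ changes only addresses of levels $\le l$. It therefore changes the second term at rate at most $\mathrm{poly}(d)2^l/\Lambda$.

If $Z_{\rm root}>1/16$, the move from Lemma 4.4 contradicts (10). So $Z_{\rm root}\le1/16$, and the claim follows. $\square$

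### 4.3 Realization by a Polynomial

Condition (10) tolerates a force proportional to $2^l$ at level $l$. To obtain it from a Euclidean gradient bound, fine variables must occupy very short intervals. A polynomial of low degree cannot imitate $\Phi$ directly on such intervals. We therefore store the fine data in tensors, and compute the remaining fine terms with auxiliary variables.

Write $u=(u^+,u^-)$ for the coarse and fine variables.

**Tensors.** A fine address has coordinates numbered $0,\dots,d-1$. Split the first $ps$ of them into $p$ consecutive groups of length $s$. The remaining coordinates are coarse clocks. For $0\le j<p$, let $E^j(\alpha)\in\mathbb R^m$ list the products $\prod_iS(4a_i\alpha_i)$ over group $j$, one for each sign pattern on that group. Then $\|E^j\|\le1$.

For a fine head $r$ of level $l$, define
$$\Gamma_r(u)=\frac1{\Lambda R}\Big(\frac{2^ly_r}{\sqrt m},\ E^0(\alpha_r),\ mE^1(\alpha_r),\ \dots,\ m^{p-1}E^{p-1}(\alpha_r)\Big),$$
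and let $\Gamma=(\Gamma_r)_r$. We have $\|\Gamma_r\|=o(1)$. Address coordinate $i$ is constant or belongs to a level $\ge i$. If it lies in group $j$, then $m^j\le2^i$. Hence every move of level $l$ satisfies
$$R\,\|D\Gamma(u)\dot u\|\le2^l|\dot u|.\tag{11}$$

Fix a pattern $a'$ on the remaining address coordinates. The vectors $\xi_l(a)$ with this pattern form a $(p+1)$-linear form $T_{l,a'}$. By (4), the data term of the head $r$ in (9) equals $h_r(u^+,\Gamma_r(u))$, where
$$h_r(u^+,w)=-\frac{\Lambda^{p+2}2^d}{\sqrt m}\sum_{a'}\omega_{a'}(t_{ps},\dots,t_{d-1})\,T_{l,a'}[w^y,w^0,\dots,w^{p-1}].$$

Each $T_{l,a'}$ consists of $J_l$ tensors with independent random signs. Apply Hoeffding's inequality on a product of $\frac1{2p+2}$-nets of the unit sphere, which has $e^{O(m)}$ points. It shows that each such tensor has norm $O(\sqrt m)$ with probability at least $1-e^{-m}$. So, with probability $1-o(1)$ over the masks,
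$$\|T_{l,a'}\|\le\mathrm{poly}(d)\sqrt m\qquad\text{for all }l,a'.\tag{12}$$
We assume (12) for the rest of this subsection.

The function $h_r$ is large at unit scale and could create stationary points there. To prevent this, put $w^{(i)}=(w^{2i-1},w^{2i})$ for $1\le i\le\bar p=\lfloor(p-1)/2\rfloor$, and define
$$C_r(w)=\Lambda^{p+3}2^d\prod_{i=1}^{\bar p}\|w^{(i)}\|^2.$$
For $\|w\|\le3$, we have $2|h_r|\le C_r\le m^{o(1)}2^d$. Both functions are homogeneous of degree two in each $w^{(i)}$.

Consider the convex set
$$\mathcal U=\{w:\ \|w\|\le3,\ \|w^{(i)}\|\le m^{2i}/R\ \text{ for all }i\}.$$
It contains $\Gamma_r(u)$. Since $2^d=R^2\prod_{j=1}^{p-1}(R/m^j)$, we have
$$2^d\prod_{i=1}^{\bar p}(m^{2i}/R)^2\le R^2m^{\bar p+1}\le R^3.$$
Each differentiation costs at most a factor $m^{o(1)}R$. Therefore $h_r$, $C_r$, and their first two derivatives are bounded by $R^{O(1)}$ on $\mathcal U$.

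Let $\Phi^+(u^+)$ collect the terms $-W_l$ and the penalties of all coarse levels. Then
$$\Phi(u)=\Phi^+(u^+)+P(u)+\sum_{r\text{ fine}}(h_r+C_r)(u^+,\Gamma_r(u)).\tag{13}$$
Here $P$ consists of the remaining data-free terms of (9), minus $\sum_rC_r(\Gamma_r)$. It has size $R^{O(1)}$.

**Circuits.** A *circuit* with input $u$ is a sequence of real *gates*
$$z_k=g_k(\ell_k),\qquad g_k(\ell)=\frac{\mathsf N_k(\ell)}{1+|\ell|^2}.$$
Here $\ell_k\in\mathbb C$ is a real-affine function of $u$ and the earlier gates. The numerator $\mathsf N_k(\ell)$ is the real or imaginary part of $2\ell^2$ or of $(1+\mathrm i\operatorname{Re}\ell)^2$. These four functions $g$ are bounded by $2$, and their first two derivatives are bounded on all of $\mathbb C$.

Let $C_0=1+\max_g\sup|\nabla g|$. Give the edge from an input or gate $\zeta$ to gate $k$ the weight $C_0|\partial\ell_k/\partial\zeta|$. The *gain* $\mathcal G$ is the sum, over all directed paths including those of length zero, of the product of the weights. It is a global Lipschitz constant for the computed map $z(u)$.

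**Lemma 4.6**

1. *The functions $\Phi^+$ and $h_r$ can be approximated by polynomials $\tilde\Phi^+$ and $\tilde h_r$ of degree $m^{o(1)}$, affine in the data. The $C^1$ error is negligible when $u^+$ has coordinates in $[-3,3]$ and $\|w\|\le3$. Only the factors $\omega_{a'}$ of $h_r$ are changed.*
2. *For every $\eta=R^{-O(1)}$, there is a data-free circuit with $m^{1+o(1)}$ gates and gain $R^{O(1)}$, together with affine maps $\mathsf P,\mathsf G$ with coefficients $R^{O(1)}$, such that $\mathsf P(z(u))$ and $\mathsf G(z(u))$ are within $\eta$ of $P$ and $\Gamma$ in $C^1$ on the box.*

**Proof** Call a univariate function *mild* if its argument is bounded by $m^{o(1)}$, and its derivatives of each fixed order are $m^{o(1)}$ within distance one of that range. By Jackson's theorem, a mild function has algebraic and trigonometric approximations of degree $m^{o(1)}$ with negligible $C^1$ error. The trigonometric coefficients and frequencies are $m^{o(1)}$.

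The coarse terms are built from products of $O(d)$ factors and a bounded number of layers of mild functions. They do not use $\Sigma$. The sums over addresses have $2^{O(d)}$ terms, so negligible errors remain negligible. Replacing each mild function by its algebraic approximation proves part 1.

For part 2, split any product of $O(d)$ factors into groups of $O(\sqrt d)$ factors. Apply the identity
$$\prod_{i=1}^kf_i=\frac1{2^kk!}\sum_{\tau\in\{\pm1\}^k}\Big(\prod_i\tau_i\Big)\Big(\sum_i\tau_if_i\Big)^k$$
within the groups, and then across them. The product then takes two layers of $m^{o(1)}$ mild functions.

Consequently $P$ and $\Gamma$ are computed by a network of absolutely bounded depth, with $m^{1+o(1)}$ nodes and affine coefficients $R^{O(1)}$. Each node is either mild or a cosine with argument $R^{O(1)}$; the latter occur in $\Sigma$. Errors in the nodes and their derivatives are amplified by at most $R^{O(1)}$. So we may replace all mild nodes by trigonometric approximations, after which every node is a cosine.

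To compute $\cos\phi$, use two gates to form
$$\frac{(1+\mathrm i\phi/H)^2}{1+\phi^2/H^2}=e^{2\mathrm i\arctan(\phi/H)},$$
where $H$ is a power of two. The map $\ell\mapsto2\ell^2/(1+|\ell|^2)$ squares a number of modulus one. Repeating it yields $\cos(H\arctan(\phi/H))$, whose $C^1$ error is $O((1+|\phi|)^3/H^2)$. Thus $H=R^{O(1)}$ suffices.

Each such chain has $O(\log R)$ steps, and each step contributes an absolute constant factor to the gain. A path meets a bounded number of chains and affine layers. Hence the gain is $R^{O(1)}$. $\square$

**A barrier.** Define $\beta$ by $\beta(0)=\beta'(0)=0$ and $\beta''(t)=\sin^{2d^2}(\pi t/4)$. This function is even and convex. Its derivative is negligible on $[-1,1]$, and $\beta'(2)\ge1/d$. Expanding the power of the sine gives
$$\beta(t)=c_\beta t^2+\sum_{j=1}^{d^2}b_j\Big(1-\cos\frac{j\pi t}2\Big),\qquad c_\beta\ge\frac1{4d},\qquad\sum_j\frac{j\pi}2|b_j|\le1.\tag{14}$$

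Let $\tilde\beta$ be obtained by replacing the cosines with the chains of Lemma 4.6. With $H=R^{O(1)}$, it approximates $\beta$ in $C^1[-4d,4d]$ to any prescribed accuracy $R^{-O(1)}$. Moreover, $|\tilde\beta'(t)-2c_\beta t|\le1$ everywhere. Hence, for accuracy better than $1/(2d)$,
$$\operatorname{sign}(t)\,\tilde\beta'(t)\ge1/(2d)\qquad\text{whenever }|t|\ge2.\tag{15}$$

For a vector $X$ divided into blocks $X_b$, let $\mathcal B_k$ be the set where every block has norm at most $k$. A direction $\dot X$ is *inward* at $X$ if each block satisfies $\|X_b\|\le1$ or $\langle X_b,\dot X_b\rangle\le0$. Put $\varepsilon=R/\Lambda^2$.

**Lemma 4.7** *There is an absolute constant $p_0$ such that, for $p\ge p_0$, there is a polynomial $Q$ in $m^{1+o(1)}$ variables, divided into blocks, with the following properties.*

1. *Its degree is $m^{o(1)}$. It is an affine function of $\xi$, whose coefficient polynomials are data-free and bounded by $2^{O(d)}$ on $\mathcal B_3$.*
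2. *Under (12), $|Q|\le m^{o(1)}2^d$ on $\mathcal B_3$.*
3. *Under (12), if $X\in\mathcal B_2$ and*
$$DQ(X)[\dot X]\ge-2\varepsilon\|\dot X\|\qquad\text{for all inward }\dot X,\tag{16}$$
*then the sign of a fixed coordinate of $X$ is the target.*

**Proof** Make the following choices in order:

- the numbers $1/\eta$ and $\Lambda_1$;
- the circuit of Lemma 4.6, with accuracy $\eta$;
- the number $\Lambda_2$;
- a circuit for $\tilde\beta(u_i^-)$ for each fine coordinate, with accuracy $\eta/\Lambda_2$;
- the numbers $1/\rho$ and $\Lambda_3$.

Each number is a sufficiently large absolute power of the product of $R$ and all preceding bounds. All of them are therefore $R^{O(1)}$.

Let $z$ collect all the gates, and write $\tilde\beta(u_i^-)=c_\beta(u_i^-)^2+\mathsf T_i(z(u))$ with $\mathsf T_i$ affine. Introduce a vector $w_r$ for each fine head. The variables of $Q$ are
$$X=(u^+,\ \rho u^-,\ \rho z,\ w).$$
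Each $w_r$ is one block, and every other coordinate is a block by itself. Define
$$\begin{aligned}Q={}&\tilde\Phi^+(u^+)+\sum_r(\tilde h_r+C_r)(u^+,w_r)+\mathsf P(z)+\Lambda_1\|w-\mathsf G(z)\|^2\\&+\Lambda_2\sum_i\big(c_\beta(u_i^-)^2+\mathsf T_i(z)\big)+\Lambda_3\sum_k\big((1+|\ell_k|^2)z_k-\mathsf N_k(\ell_k)\big)^2.\end{aligned}$$

Property 1 is immediate. The first two terms are at most $m^{o(1)}2^d$ on $\mathcal B_3$. The others have degree at most six and coefficients $R^{O(1)}$, so they are $R^{O(1)}$ there. Since $2^d\ge R^{1+p/2}$, property 2 holds once $p$ exceeds an absolute constant. This is the step that requires $p$ to be large.

It remains to deduce (10) from (16).

*Step 1: the gates are accurate.* Let $\delta_k=z_k-g_k(\ell_k)$. The $k$-th gate penalty has derivative $\mu_k=2\Lambda_3(1+|\ell_k|^2)^2\delta_k$ in $z_k$. Its gradient in $\ell_k$ is $-\mu_k\hat g_k$, where
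$$\hat g_k=\nabla g_k(\ell_k)-\frac{2\delta_k\ell_k}{1+|\ell_k|^2}.$$
Note that $|\hat g_k|\le C_0$ when $|\delta_k|\le1$.

Moving $z_k$ towards $g_k(\ell_k)$ is inward, because $|g_k|\le2$. So (16) gives
$$|\mu_k|\le M+\sum_{j>k}|\mu_j|\,|\hat g_j|\,|\partial\ell_j/\partial z_k|.$$
Here $M$ accounts for the tolerance and for the other terms of $Q$. It is independent of $\Lambda_3$, and it is $R^{O(1)}$ because the first two terms of $Q$ do not involve $z$. Backward induction on $k$ gives $|\mu_k|\le M\mathcal G$ and $|\delta_k|\le M\mathcal G/\Lambda_3\le1$.

Forward induction now gives $\|z-z(u)\|\le\mathcal G\max_k|\delta_k|$. Given $\dot u$, define $\dot z_k=\langle\hat g_k,\dot\ell_k\rangle$ recursively. This direction leaves every gate penalty unchanged to first order. Since the gates have bounded second derivatives, it differs from $Dz(u)\dot u$ by at most $\mathcal G^{O(1)}\max_k|\delta_k|\,\|\dot u\|$. It is inward in the gate blocks, because $|\rho z_k|\le1$.

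Let $\bar Q(u,w)$ be obtained from $Q$ by substituting $z=z(u)$. The choices of $\rho$ and $\Lambda_3$ turn (16) into
$$D\bar Q(u,w)[\dot u,\dot w]\ge-3\varepsilon\big(\|\dot u^+\|+\|\dot w\|\big)-\eta\|\dot u\|\tag{17}$$
for all directions that are inward in the remaining blocks.

*Step 2: the fine variables lie in $[-2,2]$.* Suppose that $|u_i^-|>2$. Move this coordinate towards zero at unit speed, with $w$ fixed. By (15), the barrier term decreases at rate at least $\Lambda_2/(2d)$. The only other terms that change are $\mathsf P$ and $\Lambda_1\|w-\mathsf G\|^2$. Their rates are bounded globally by quantities fixed before $\Lambda_2$. This contradicts (17). Hence $u$ lies in the box, and Lemma 4.6 applies.

*Step 3: $w$ is close to $\Gamma(u)$.* Use the inward direction $-w_r^{(i)}$. By homogeneity, it changes $\tilde h_r+C_r$ at rate $-2(\tilde h_r+C_r)\le0$. So (17) gives
$$\|w_r^{(i)}\|\le\|\mathsf G_r^{(i)}\|+2\varepsilon/\Lambda_1\le m^{2i}/R.$$
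Thus every $w_r$ lies in $\mathcal U$, where $\nabla(\tilde h_r+C_r)$ is $R^{O(1)}$. The direction $\mathsf G-w$ is also inward. Testing with it gives $\|w-\mathsf G\|\le\eta$, by the choice of $\Lambda_1$. In particular, $\|w-\Gamma(u)\|\le2\eta$ and $\|w_r\|\le1$.

*Step 4: testing the moves.* Let $\dot u$ be a move of level $l$, and take $\dot w=D(\mathsf G\circ z)(u)\dot u$. This direction is inward, and it leaves $\|w-\mathsf G\|^2$ unchanged to first order. The barrier contributes at most $2\eta\|\dot u\|_1$, because each moving coordinate either lies in $[-1,1]$ or moves towards zero.

By (13) and the derivative bounds on $\mathcal U$, the other terms contribute $D\Phi(u)[\dot u]$, up to an error $\eta R^{O(1)}$ whose exponent is independent of the choice of $\eta$. Therefore
$$D\Phi(u)[\dot u]\ge-3\varepsilon\big(\|\dot u^+\|+\|D\Gamma(u)\dot u\|\big)-\Lambda^{-3}.$$
For a coarse move, $R\|\dot u^+\|\le2^l|\dot u|$. For a fine move, $\dot u^+=0$. Together with (11), this gives (10), and Lemma 4.5 finishes the proof. $\square$

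### 4.4 Entire Functions and the Final Bound

We use Bernstein's inequality [5, Chapter 11]. If $g$ is entire of exponential type at most $\lambda$ and is bounded on $\mathbb R$, then $\sup_{\mathbb R}|g^{(k)}|\le\lambda^k\sup_{\mathbb R}|g|$ for all $k$.

**Lemma 4.8** *Let $p\ge p_0$. There are $\lambda=m^{o(1)}$ and a function $F$, affine in the data with data-free coefficient functions, such that under (12):*

1. *$F(0)-\inf F\le\lambda2^d$, and $\|D^kF\|\le\lambda^k2^d$ for all $k\ge2$;*
2. *if $\|\nabla F(X)\|\le\varepsilon$, then the sign of a fixed coordinate of $X$ is the target.*

*Both conclusions remain true if every coordinate of $\xi$ is perturbed by at most $d\,2^{-d^2}$.*

**Proof** Choose an odd trigonometric polynomial $\jmath$, with frequencies $m^{o(1)}$ and $|\jmath|\le3$, such that $\jmath(t)-t$ is negligible in $C^1[-2,2]$. Define $\iota$ blockwise by
$$\iota(X)_b=\frac{\jmath(\|X_b\|)}{\|X_b\|}\,X_b.$$
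This map takes values in $\mathcal B_3$. On $\mathcal B_2$, it is negligibly close to the identity in $C^1$.

The function $\jmath(t)/t$ is even and entire. So, along any line traversed at unit speed, the coordinates of $\iota$ are entire of exponential type $m^{o(1)}$. The same holds for $Q\circ\iota$, since $Q$ has degree $m^{o(1)}$. This composition is bounded by $m^{o(1)}2^d$, so Bernstein's inequality controls all its derivatives.

Set
$$F=Q\circ\iota+\Lambda_4\sum_b\beta(\|X_b\|).$$
Choose $\Lambda_4=m^{o(1)}2^d$, independently of the data, so that $\Lambda_4/d>\varepsilon+\sup\|\nabla(Q\circ\iota)\|$.

By (14), each barrier is a quadratic plus a bounded function of exponential type $O(d^2)$. The barriers act on disjoint blocks, so for $k\ge2$ the norm of the $k$-th derivative of their sum is at most the largest individual bound. They are also nonnegative and vanish at the origin. This proves conclusion 1.

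Suppose now that $\|\nabla F(X)\|\le\varepsilon$. If a block had norm above $2$, the radial derivative of $F$ in that block would exceed $\varepsilon$. So $X\in\mathcal B_2$. Along an inward unit direction, the barriers increase at a negligible rate, if at all. Also, $\nabla(Q\circ\iota)-\nabla Q$ is negligible on $\mathcal B_2$, because Markov's polynomial inequality bounds the first two derivatives of $Q$ by $2^{O(d)}$ on $\mathcal B_3$. Thus (16) holds, and Lemma 4.7 gives conclusion 2.

Finally, the stated perturbation of the data changes $Q$ by a polynomial of degree $m^{o(1)}$ that is negligible on $\mathcal B_3$, as is its gradient. This affects none of the estimates. $\square$

**Proof of Theorem 4.1** Put $f(X)=F(X/\lambda)/(\lambda2^d)$ and $\epsilon_0=\varepsilon/(\lambda^22^d)$. Let $n_0$ be the number of variables.

Build $f$ from the data $\xi+\nu\mathsf g$, where $\nu=2^{-d^2}$ and $\mathsf g$ is a standard Gaussian vector. For every valid input of Alice and Bob, Lemma 4.8 applies with probability $1-o(1)$ over the masks and $\mathsf g$. In that case $f\in\mathcal F_{n_0}$, and every point with $\|\nabla f\|\le\epsilon_0$ reveals the target.

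Consider an algorithm for $\mathcal F_{n_0}$ that uses $q$ values. We may assume $q\le2^{2d}$, and we stop it after $q$ queries on any input. Up to a known constant, each value is a known linear functional of $\xi+\nu\mathsf g$.

Orthonormalize these functionals as they arise. A functional in the span of its predecessors has an answer that is already known. For a new unit vector $\mathsf v$ orthogonal to its predecessors, the conditional law of the answer, given $\xi$ and the past, is $\mathcal N(\langle\mathsf v,\xi\rangle,\nu^2)$.

Alice and Bob can sample this answer approximately. They exchange their parts of $\langle\mathsf v,\xi\rangle$, rounded to multiples of $\nu^2$, and add public Gaussian noise of variance $\nu^2$. This takes $O(d^2)$ bits and changes the conditional law by at most $\nu$ in total variation.

They therefore simulate the algorithm with $O(qd^2)$ bits and find the target with probability at least $2/3-o(1)$. Lemma 4.3 gives $q=\Omega(m2^d/d^4)$. $\square$

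**Proof of Theorem 2.1** Take $\gamma_0=p_0^2/2$, and let $p$ satisfy (2). Then $p\ge p_0$.

For the upper bound, apply Theorem 3.1 with $L=\Delta=1$. The term $n^p$ is dominated because $\gamma\ge p(p-1)/2$. This gives $N(n,n^{-\gamma})=O(n^{\vartheta(\gamma)})$.

For the lower bound, fix $0<\delta<1$. Let $m=2^s$ be the largest power of two not exceeding $n^{1-\delta}$, and put
$$l_0=\Big\lfloor s\Big(\frac\gamma p+\frac{p-1}2\Big)\Big\rfloor.$$
By (2), we have $(p-1)s\le l_0\le ps$. By (4),
$$2^d/R=\Theta(m^\gamma),\qquad m2^d=\Theta(m^{\vartheta(\gamma)}).$$
For large $n$, Theorem 4.1 therefore applies with $n_0\le n$ and $\epsilon_0\ge n^{-\gamma}$. Adding unused variables gives
$$N(n,n^{-\gamma})\ge n^{(1-\delta)\vartheta(\gamma)-o(1)}.$$
Letting $\delta\to0$ completes the proof. $\square$

## 5 Conclusions and Final Remarks

For accuracy $n^{-\gamma}$ with fixed $\gamma\ge\gamma_0$, the exchange between dimension and accuracy observed in [9] is a property of the optimization problem itself. The best exponent is attained by a hybrid interpolation model, and the best degree changes from $p$ to $p+1$ at $\epsilon=n^{-p(p+1)/2}$. Randomization does not improve this exponent.

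The lower bound applies to every class of functions that contains $\mathcal F_n$. This includes any class defined by unit Lipschitz constants for finitely many derivatives and a unit initial gap. Its proof uses only that each answer is a linear functional of $f$. Directional derivatives of arbitrary order, charged at unit cost, therefore give no improvement. In the same regime, a gradient-based method needs at least $n^{\vartheta(\gamma)-1-o(1)}$ gradients.

The result has limits. The constant $\gamma_0$ produced by the proof is large, and the term $o(1)$ depends on $\gamma$. Some restriction on $\gamma$ is necessary: at $\gamma=2$, the accelerated method of [3] with finite differences has exponent $13/3$, whereas $\vartheta(2)=9/2$. Thus we do not locate the transition between linear and quadratic models. We also assume exact values and do not count the arithmetic cost of Step 2 of Algorithm 1. The smallest valid $\gamma_0$, and the exponent below it, are not determined here.
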